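# On Top-k Selection beyond the Sum of Degrees in Hidden Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Li, Tao and Li showed that $k$ of the $n$ black vertices of a hidden bipartite graph can be chosen with nearly maximum total degree without the $\log n$ factor paid by uniform sampling. This paper determines how far that saving extends when each white vertex contributes $\phi(t)$ rather than $t$ for having $t$ chosen neighbors. We assume that $2\le k\le n^{1/10}$, that the optimal average contribution is at least a constant, that the failure probability is constant, and that there are sufficiently many white vertices.

For every concave $\phi$ there is an explicit threshold $\alpha$. A constant approximation ratio bounded away from $\alpha$ and 1 takes $\Theta(nk)$ probes below $\alpha$, and $\Theta(nk\log n)$ probes above it. For coverage, $\alpha=1-(1-1/k)^k$. For coverage and majority vote, relative error $\epsilon$ takes $\Theta(nk\epsilon^{-2}\log n)$ probes when $kn^{-1/10}\le\epsilon\le1/32$, so uniform sampling is optimal. Finally, for fixed $k$ and small $\epsilon$, the total degree is the only nondecreasing score of this form for which the logarithm can be removed. The lower bounds allow full adaptivity and unlimited computation.

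## 1 Introduction

Adaptive elimination removes a factor $\log n$ from the cost of finding $k$ individually good candidates among $n$ [2, 6]. We ask whether it can do the same for $k$ candidates that are good together. Both applications in the work of Cao et al. [2] lead to this question.

**Crowdsourcing.** The selected workers answer by majority vote. The accuracy of the vote is not determined by their individual accuracies, because workers may err on the same questions. A table of workers against control questions records these correlations, and each entry has to be paid for.

**Pattern Discovery.** The $k$ most frequent patterns may all occur in the same data graphs. To summarize a database, one wants $k$ patterns such that many data graphs contain at least one of them. Each containment test is expensive.

### 1.1 Problem Formulation

**Hidden Bipartite Graph.** The input has a set $B$ of $n$ black vertices and a set $W$ of $m$ white vertices. We view it as a matrix whose entry $G_{bw}\in\{0,1\}$ says whether row $b$ and column $w$ are adjacent. A *probe* reveals one entry. Probes may be chosen adaptively and in any order.

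**Scores.** A *profile* is a nondecreasing function $\phi$ on $\{0,\dots,k\}$ with $\phi(0)=0$, scaled so that its largest increment is 1. For a $k$-set $V\subseteq B$, define
$$t_w(V)=\sum_{b\in V}G_{bw},\qquad f(V)=\frac1m\sum_{w\in W}\phi(t_w(V)),\qquad \mathrm{opt}=\max_{|V|=k}f(V).$$
The *linear* profile $\phi(t)=t$ gives the $k_{\mathsf{avg}}$-MCV problem of [2]. *Coverage* is $\phi(t)=\min\{t,1\}$. For odd $k$, *majority* is $\phi(t)=\mathbf 1[t>k/2]$.

**Problem 1** [$k_\phi$-Most Connected Vertex ($k_\phi$-MCV)] *Given $\rho,\theta\in(0,1]$ and the promise $\mathrm{opt}\ge\theta$, return a $k$-set $V$ such that $f(V)\ge\rho\cdot\mathrm{opt}$ with probability at least $2/3$.*

The *cost* of an algorithm is its largest expected number of probes on a graph that meets the promise. Throughout, $2\le k\le n^{1/10}$. We write
$$\psi(t)=\mathbb E\,\phi(\mathrm{Bin}(k,t/k))\qquad(0\le t\le k).$$
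The *threshold* of a concave profile is
$$\alpha=\min_{x\in\{1,\dots,k\}}\frac{\psi(x)}{\phi(x)}.$$
It equals 1 for the linear profile and $1-(1-1/k)^k$ for coverage.

### 1.2 Previous Results

**The linear profile.** Sheng et al. [16] used uniform sampling, whose cost contains a factor $\log n$. Cao et al. [2] removed it. In our notation, their Theorem 4 attains ratio $1-\epsilon$ at cost $O(nk/(\epsilon^2\theta))$. They prove a matching lower bound for large degrees.

**Other profiles.** For bounded $\phi$, uniform sampling and a union bound over all $k$-sets give cost $O(nk\log n/(\epsilon^2\theta))$. Neoh et al. [15] study coverage with the same kind of queries, under the name of ensemble selection. They state the additive-error form of this upper bound and analyze greedy selection with ratio $1-1/e$. The lower bound accompanying their upper bound is for $k=1$, where coverage is just the degree.

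A lower bound on the number of sampled columns does not settle the number of probes, since an algorithm need not read whole columns. Median elimination [6] saves its logarithm in exactly this way. We know of no earlier lower bound for $k_\phi$-MCV in which $\log n$ multiplies $n$, even for $k=2$.

### 1.3 Our Results

Table 1 summarizes the results.

**Table 1.** Cost for large $n$ and $m$. The promise is $\theta=1/2$, except in the last row, where $\theta$ depends on $\phi$. The margin $\gamma>0$ is constant. In the last two rows, $\epsilon$ is at most a small constant and at least $kn^{-1/10}$.

| profile | ratio $\rho$ | cost | source |
|---|---|---|---|
| linear | $1-\epsilon$ | $O(nk/\epsilon^2)$ | [2] |
| concave | $\gamma\le\rho\le\alpha-\gamma$ | $\Theta(nk)$ | Theorems 1, 2 |
| concave | $\alpha+\gamma\le\rho\le1-\gamma$ | $\Theta(nk\log n)$ | Theorems 3, 4 |
| coverage, majority | $1-\epsilon$ | $\Theta(nk\log n/\epsilon^2)$ | Theorem 5 |
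| nonlinear, fixed $k$ and $\phi$ | $1-\epsilon$ | $\Theta(n\log n/\epsilon^2)$ | Theorem 6 |

**The threshold.** The saving of [2] extends to every concave profile up to the ratio $\alpha$, and no further. The constants depend only on $\gamma$. In particular, the ratio $1-1/e$, known as the limit of polynomial-time algorithms for coverage [7], also marks a jump in the number of probes as $k$ grows.

**Small errors.** For coverage and majority, adaptivity saves only a constant factor in the worst case. The bounds are tight simultaneously in $n$, $k$ and $\epsilon$.

The bounds with a logarithm are tight only for constant $\theta$ and constant failure probability. The exponent $1/10$ has not been optimized, and we make no claims about running time.

## 2 Selection below the Threshold

Our algorithm, *Fractional Local Search* (FLS), uses the algorithm ME-AS of [2] to find one good vertex at a time. It works on a sample of columns. We write $\mathbb E_w$ for the average over this sample, and $\hat f$ for the score computed on it.

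Let $1/\eta$ be an integer. FLS maintains a point $y$ of
$$Y=\Big\{y\in\{0,\eta,2\eta,\dots,1\}^B:\ \sum_by_b=k\Big\}.$$
Put $t_w=\sum_by_bG_{bw}$ and $\Psi(y)=\mathbb E_w\psi(t_w)$. Extend $\psi$ beyond $k$ by its tangent line, and let
$$D^+(t)=\frac{\psi(t+\eta)-\psi(t)}\eta,\qquad D^-(t)=\frac{\psi(t)-\psi(t-\eta)}\eta,$$
with the convention $D^-(0)=1$. The *gain* and *loss* of a vertex are
$$A_b=\mathbb E_w[G_{bw}D^+(t_w)],\qquad R_b=\mathbb E_w[G_{bw}D^-(t_w)].$$

**Algorithm 1: FLS**

1. Set $\eta=1/\lceil104/\gamma\rceil$. Draw $M=\lceil Ck^2\ln n/(\eta^2\theta)\rceil$ columns independently and uniformly, where $C$ is the constant of Lemma 1.
2. Let $y$ be the indicator of any $k$-set. Probe these $k$ rows on the whole sample.
3. Repeat $J=\lceil(3k/\eta)\ln(1/\eta)\rceil$ times:
   - Put each $b$ with $y_b<1$ into a set $T$ independently with probability $1/k$. If $T$ is empty, skip the round.
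   - Treat each $b\in T$ as an arm with mean $(A_b+\theta/k)/2$. Use ME-AS with relative error $\eta$ to select one arm $b$, and probe its row on the whole sample.
   - Let $a$ minimize $R_a$ subject to $y_a>0$. Move weight $\eta$ from $a$ to $b$ if this increases $\Psi$.
4. Return the $k$-subset of the support of $y$ that maximizes $\hat f$.

All values $t_w$ are known to the algorithm, so a pull takes at most one probe. With probability $1/2$, output a Bernoulli variable with mean $\theta/k$. Otherwise probe $G_{bw}$ at a random sampled column, and output a Bernoulli variable with mean $G_{bw}D^+(t_w)$.

**Theorem 1** *For every concave profile and $0<\gamma<\alpha$, FLS attains ratio $\alpha-\gamma$ at cost $O\big(\frac{nk}{\gamma^3\theta}\log\frac2\gamma\big)$.*

**Theorem 2** *For every $\rho>0$ there are $c,C>0$ with the following property. Let $n\ge C$, $m\ge Ck\ln n$ and $\theta=1/2$. For every concave profile, any algorithm with ratio $\rho$ has cost at least $cnk$.*

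## 3 Selection above the Threshold

*Uniform Sampling* (US) draws $M$ random columns, probes all their entries, and returns a $k$-set that maximizes $\hat f$. The first bound below is standard. The second removes the dependence on $\phi(k)$.

**Theorem 3** *US attains ratio $1-\epsilon$ at cost $O\big(\phi(k)\frac{nk\log n}{\epsilon^2\theta}\big)$. For concave profiles, it also does so at cost $O\big(\frac{nk\log n}{\epsilon^4\theta}\big)$.*

Our main lower bound shows that the logarithm is necessary once the ratio exceeds $\alpha$ by a constant.

**Theorem 4** *For every $\gamma>0$ there are $c,C>0$ with the following property. Let $n\ge C$, $m\ge Ck\ln n$ and $\theta=1/2$. For every concave profile with $\alpha+\gamma\le1$, any algorithm with ratio $\alpha+\gamma$ has cost at least $c\,nk\ln n$.*

In the hard instance, every row on its own has independent entries with mean $x/k$, where $x$ attains the minimum defining $\alpha$. A hidden set of $k$ rows is coordinated so that most columns have exactly $x$ ones in those rows.

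The difficulty is that an algorithm may probe some rows far more often than others. Requiring every hidden row to be lightly probed would lose the factor $k$. We therefore limit only the total number of probes and ones seen in the hidden rows. Under this limit, the likelihood ratio can be averaged over one hidden row at a time, in any order. Averaging in a second order then shows that the limit is rarely exceeded.

## 4 Selection with a Small Relative Error

Weakening the coordination gives the optimal dependence on $\epsilon$.

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $kn^{-1/10}\le\epsilon\le1/32$, $m\ge Ck\epsilon^{-2}\ln n$ and $\theta=1/2$. For coverage, and for majority with odd $k\ge3$, the optimal cost of ratio $1-\epsilon$ is $\Theta(nk\epsilon^{-2}\log n)$.*

**Theorem 6** *Fix $k\ge2$ and a nonlinear profile $\phi$. There are $\theta,\epsilon_0,C>0$ with the following property. If $n\ge C$, $kn^{-1/10}\le\epsilon\le\epsilon_0$ and $m\ge C\epsilon^{-2}\ln n$, then the optimal cost of ratio $1-\epsilon$ is $\Theta(n\epsilon^{-2}\log n)$. All constants depend only on $k$ and $\phi$.*

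**Remark.** Theorem 6 separates the two models of [2]. For independent Bernoulli arms $X_b$, the score $\mathbb E\,\phi(\sum_{b\in V}X_b)$ is nondecreasing and 1-Lipschitz in each mean. The additive algorithm of [2, Appendix C], run with error $\epsilon\theta/k$, therefore attains ratio $1-\epsilon$. For fixed $k$ and $\theta$, it uses $O(n/\epsilon^2)$ pulls for every profile.

## 5 Related Work

Feige [7] proved that beating $1-1/e$ for coverage by a constant is NP-hard. Barman et al. [1] extended this to sublinear concave profiles, with the threshold $\min_x\mathbb E\,\phi(\mathrm{Poi}(x))/\phi(x)$. Our $\alpha$ is its finite-$k$ analogue. Our hard instances are noisy planted versions of the partition systems in these works, and our rounding step follows the use of convex order in [1]. Their results concern running time on a fully known input.

FLS combines several known ideas: subsampling of candidates [14], best-arm identification inside submodular maximization [18], local search on an auxiliary potential [8], and a concave potential obtained from randomized rounding [5].

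Simchowitz et al. [17] also hide a dependent set among independent arms. Their algorithms see only $k$ coordinates of each sample, so their lower bounds do not apply to hidden graphs. Castro et al. [3] study adaptive detection of correlated Gaussian coordinates, and their adaptive lower bound has no logarithmic factor. Kehne [13] studies the number of sampled voters needed for committee selection. Our truncation of likelihood ratios is in the spirit of soft-covering arguments [9].

## References

[1] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. STACS, 2021.

[2] W. Cao, J. Li, Y. Tao, Z. Li. On top-k selection in multi-armed bandits and hidden bipartite graphs. NIPS, 2015.

[3] R. Castro, G. Lugosi, P.-A. Savalle. Detection of correlations with adaptive sensing. IEEE Trans. Inf. Theory, 2014.

[4] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

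[5] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms. STOC, 2011.

[6] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[7] U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.

[8] Y. Filmus, J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. FOCS, 2012.

[9] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[10] W. Hoeffding. On the distribution of the number of successes in independent trials. Ann. Math. Statist., 1956.

[11] A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. Amer. J. Math., 1954.

[12] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probability Surveys, 2006.

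[13] G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

[14] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. Lazier than lazy greedy. AAAI, 2015.

[15] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

[16] C. Sheng, Y. Tao, J. Li. Exact and approximate algorithms for the most connected vertex problem. ACM TODS, 2012.

[17] M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. COLT, 2016.

[18] A. Singla, S. Tschiatschek, A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. AAAI, 2016.

---

## Organization

Appendix A states the known results that we use. Appendix B proves Theorems 1 and 3. Appendix C shows that a weakly dependent set of rows is hard to find. Appendix D proves the lower bounds.

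## A Standard Tools

**(F1) Chernoff bound.** Let $Z$ be the average of $M$ i.i.d. variables in $[0,R]$ with mean $z$. For $0<\eta\le1$,
$$\Pr[|Z-z|>\eta(z+\theta)]\le2\exp(-\eta^2\theta M/(3R)).$$

**(F2) Bernstein's inequality.** Suppose $X\ge0$ and $\mathbb Ee^X\le A$. For $0<\zeta\le1$, the average of $m$ independent copies of $X$ differs from $\mathbb EX$ by more than $\zeta$ with probability at most $2\exp(-c_A\zeta^2m)$. Here $c_A>0$ depends only on $A$.

**(F3) Azuma's inequality.** A supermartingale with $Q$ steps, each of absolute value at most $R$, ends more than $a$ above its start with probability at most $\exp(-a^2/(2QR^2))$.

**(F4)** [4, Lemma 17.5.1] For integers $1\le x<k$, $\Pr[\mathrm{Bin}(k,x/k)=x]\ge1/(3\sqrt x)$.

**(F5)** [10] If $X$ is a sum of $k$ independent Bernoulli variables and $\phi$ is concave, then $\mathbb E\phi(X)\ge\psi(\mathbb EX)$.

**(F6)** [11, 12] Every vector with entries in $[0,1]$ and sum $k$ is the diagonal of a rank-$k$ orthogonal projection $\Pi$. The determinantal process with kernel $\Pi$ is a random $k$-set $V$. For every set $U$, the count $|V\cap U|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $\Pi_{U,U}$.

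**(F7)** [2, Theorem 1] Given $n'$ Bernoulli arms with largest mean $\theta_1$ and $\eta<1/4$, ME-AS returns an arm of mean at least $(1-\eta)\theta_1$ with probability at least $0.99$. Its expected number of pulls is $O(n'/(\eta^2\theta_1))$.

## B Analysis of the Algorithms

Every concave profile is a convex combination of the functions $\min\{t,d\}$, $1\le d\le k$. The coefficients are the successive decreases of its increments.

### B.1 Analysis of Uniform Sampling

**Lemma 1** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$. Suppose that (a) $M\ge C\phi(k)k\ln n/(\eta^2\theta)$, or (b) $\phi$ is concave and $M\ge Ck\ln n/(\eta^4\theta)$. Then, with probability at least $0.9$, every $k$-set satisfies*
$$|\hat f(V)-f(V)|\le\eta(f(V)+\theta).$$

*Proof*: Part (a) follows from (F1) and a union bound.

For (b), put $s_d=\lceil k/(d\eta^2)\rceil\le 2k/(d\eta^2)$. For a tuple $U\in B^{s_d}$, define $h_{d,U}(w)=\min\{(k/s_d)\,t_w(U),d\}$, counting repeated rows with multiplicity. By (F1), the sample average of every $h_{d,U}$ is within $\eta(z+\theta)$ of its true average $z$, except with probability
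$$\sum_{d\le k}2n^{s_d}\exp(-\eta^2\theta M/(3d))\le0.1.$$

Fix $V$ and $w$, put $t=t_w(V)$, and draw $U$ uniformly from $V^{s_d}$. Then $Z=(k/s_d)t_w(U)$ has mean $t$ and variance at most $\eta^2dt$.

- If $t\le d/2$, then $\mathbb E(Z-d)^+\le\mathrm{Var}(Z)/(4(d-t))\le\eta t$.
- If $d/2\le t\le d$, then $\mathbb E(Z-d)^+\le\frac12\sqrt{\mathrm{Var}(Z)}\le\eta t$.

The law of $Z$ is stochastically increasing in $t$. Together with Jensen's inequality, this gives, for all $t$,
$$(1-\eta)\min\{t,d\}\le\mathbb E_Uh_{d,U}(w)\le\min\{t,d\}.$$

Average over $w$, and over $d$ with the coefficients of $\phi$. We obtain numbers $g\in[(1-\eta)f(V),f(V)]$ and $\hat g\in[(1-\eta)\hat f(V),\hat f(V)]$ with $|\hat g-g|\le\eta(g+\theta)$. This proves the claim with $O(\eta)$ in place of $\eta$. Rescaling $\eta$ completes the proof. $\square$

On the event of Lemma 1, every score is estimated within $2\eta\cdot\mathrm{opt}$. Taking $\eta=\epsilon/4$ proves Theorem 3.

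### B.2 Analysis of Fractional Local Search

In this subsection $\phi$ is concave.

**Lemma 2** *The function $\psi$ is concave and $0\le\psi'\le1$. For every multiple $t$ of $\eta$ in $[0,k]$,*
$$t\,(D^-(t)-D^+(t))\le2\eta\psi(t).$$

*Proof*: By linearity, assume $\phi(t)=\min\{t,d\}$. On $[0,k]$,
$$\psi'(u)=\Pr[\mathrm{Bin}(k-1,u/k)<d],\qquad-\psi''(u)=\tfrac{k-1}k\Pr[\mathrm{Bin}(k-2,u/k)=d-1].$$
This proves the first claims and shows $|\psi''|\le1$. It also gives
$$u|\psi''(u)|=d\Pr[\mathrm{Bin}(k-1,u/k)=d]\le\psi(u).$$

The case $t=0$ is trivial. Otherwise $D^-(t)-D^+(t)\le\eta\sup_{|u-t|\le\eta}|\psi''(u)|$, so it suffices to bound the supremum by $2\psi(t)/t$. If $t\ge2\eta$, this holds because $u\ge t/2$ and $\psi(u)/u$ is nonincreasing. If $t=\eta$, it holds because $\psi(t)\ge1-e^{-t}\ge t/2$. $\square$

**Lemma 3** *For every $y\in Y$, the support of $y$ contains a $k$-set $V$ with $\hat f(V)\ge\Psi(y)$.*

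*Proof*: Apply (F6) to $y$ restricted to its support. The principal submatrix indexed by the neighbors of $w$ has trace $t_w$ and rank at most $k$. Hence (F5) gives $\mathbb E\phi(t_w(V))\ge\psi(t_w)$. Average over $w$. $\square$

Fix the column sample and let $O=\max_V\hat f(V)$. Let $y^*$ maximize $\Psi$ on $Y$. The definition of $\alpha$ and Lemma 3 give
$$\alpha O\le\Psi(y^*)\le O.$$
Write $\Delta=\Psi(y^*)-\Psi(y)\ge0$.

**Lemma 4** *Given $y$, one round increases $\Psi$ in expectation by at least $\frac{\eta}{3k}\big(\Delta-\eta(5O+3\theta)\big)$.*

*Proof*: Let $\xi=R_a$ be the smallest loss on the support of $y$. Concavity gives $tD^-(t)\le\psi(t)$, so
$$k\xi\le\sum_by_bR_b\le\Psi(y)\le O.$$

Put $t_w^*=\sum_by_b^*G_{bw}$. We have $A_b\le R_b$ and $\sum_b(y_b^*-y_b)^+=\sum_b(y_b-y_b^*)^+$. Therefore
$$\begin{aligned}\sum_b(y_b^*-y_b)^+(A_b-\xi)&\ge\sum_by_b^*A_b-\sum_by_bR_b\\&=\mathbb E_w\big[D^+(t_w)(t_w^*-t_w)-t_w(D^-(t_w)-D^+(t_w))\big]\\&\ge\Delta-2\eta O.\end{aligned}$$
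The last step uses concavity on the multiples of $\eta$, and Lemma 2.

The weights $(y_b^*-y_b)^+$ lie in $[0,1]$ and sum to at most $k$. So there is a set $U$ of at most $k$ vertices, all with $y_b<1$, such that $\sum_{b\in U}(A_b-\xi)^+\ge\Delta-2\eta O$. Each member of $U$ is the only element of $T\cap U$ with probability at least $1/(ek)$. Let $X=\max_{b\in T}(A_b-\xi)^+$, with $X=0$ if $T$ is empty. Then
$$\mathbb EX\ge\frac{(\Delta-2\eta O)^+}{ek}.$$

By (F7), given a nonempty $T$, with probability at least $0.99$ the selected vertex satisfies
$$(A_b-\xi)^+\ge(1-\eta)X-\eta(\xi+\theta/k).$$
The proposed move changes $\Psi$ by at least $\eta(A_b-\xi)$. Indeed, the contributions agree in each column adjacent to at most one of $a,b$. In a column adjacent to both, the change is $0\ge\eta(D^+-D^-)$.

Moves that decrease $\Psi$ are rejected, and $0.99(1-\eta)/e\ge1/3$. The expected increase is thus at least
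$$\frac\eta k\Big(\frac{\Delta-2\eta O}3-\eta(O+\theta)\Big).\qquad\square$$

**Correctness.** Condition on the event of Lemma 1(a), which applies because $\phi(k)\le k$. Then $|O-\mathrm{opt}|\le2\eta\cdot\mathrm{opt}$. By Lemma 4, after $J$ rounds,
$$\mathbb E\Delta\le\eta(5O+3\theta)+\Big(1-\frac\eta{3k}\Big)^JO\le10\eta\cdot\mathrm{opt}.$$
By Markov's inequality, $\Delta\le100\eta\cdot\mathrm{opt}$ with probability at least $0.9$. In that case, Lemmas 1 and 3 give
$$f(V)\ge\alpha O-102\eta\cdot\mathrm{opt}\ge(\alpha-\gamma)\,\mathrm{opt}.$$
The overall success probability is at least $0.81$.

**Cost.** We have $\mathbb E|T|\le n/k$, and every arm has mean at least $\theta/(2k)$. Each call to ME-AS therefore costs $O(n/(\eta^2\theta))$ in expectation. Reading rows costs at most $(k+J)M$, and $M=O(n/(\eta^2\theta))$. The total is $O(Jn/(\eta^2\theta))$, which proves Theorem 1.

## C Hiding a Dependent Set of Rows

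Let $\pi$ be the Bernoulli law with mean $p\in(0,1)$. Let $\mu$ be a distribution on $\{0,1\}^k$ with full support. For an assignment $z$ to some of the $k$ coordinates, let $\Lambda(z)$ be its probability under $\mu$ divided by its probability under $\pi^k$. Define its *load* as
$$\ell(z)=(\text{number of assigned coordinates})+(\text{number of ones})/p.$$

**Definition 1** *The law $\mu$ is $(K,\kappa)$-flat if, for every partial assignment $z$ and every unassigned coordinate $j$, the ratio $r(u)=\Lambda(z,\,j\mapsto u)/\Lambda(z)$ satisfies*
$$1/K\le r\le K\qquad\text{and}\qquad\mathbb E_{u\sim\pi}(r(u)-1)^2\le\kappa\,\ell(z).$$

We always have $\mathbb E_\pi r=1$. Taking $z$ empty shows that every marginal of a flat law is $\pi$.

**Planted Graphs.** Take disjoint groups $B_1,\dots,B_k$ of $N$ rows each. Form $S$ by choosing one row from each group, uniformly and independently. Given $S$, the columns are independent. In each column, the entries in $S$ have joint law $\mu$. All other entries are drawn independently from $\pi$.

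**Lemma 5** *For every $K\ge1$ there are $c,N_0>0$ with the following property. Suppose that $\mu$ is $(K,\kappa)$-flat, $N\ge N_0$ and $kN^{-2/5}\le\kappa\le Kp$. If an algorithm makes at most $cN\ln N/\kappa$ probes to the planted graph and outputs a set $V$ of at most $k$ rows, then $\Pr[V\cap S=\emptyset]\ge0.9$.*

The rest of this appendix proves the lemma. By Taylor's theorem, there is $C_K\ge1$ such that
$$r^s\le1+s(r-1)+C_K(r-1)^2\qquad\text{for }r\in[1/K,K],\ s\in\{2,\pm400\}.\tag1$$
Set
$$L=\frac{\ln N}{6C_K\kappa},\qquad Q=\Big\lfloor\frac{NL}{20000}\Big\rfloor,\qquad\Gamma=N^{1/100},\qquad\tau=\frac1{100k}.$$
For large $N_0$, the hypotheses give
$$k\le KN^{2/5},\qquad kL\le N^{2/5}\ln N,\qquad1+1/p\le L.\tag2$$

Consider an algorithm with at most $Q$ probes. We may assume that it is deterministic and never repeats a probe. The columns are i.i.d. given $S$, so we may also rename them in order of first use. Only the first $\min\{m,Q\}$ columns then matter.

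### C.1 One Row

A *view* is a partial 0/1 assignment to these columns. A family of views $\mathbf u=(u_i)_{i\in I}$, with $I\subseteq\{1,\dots,k\}$, specifies a partial assignment $\mathbf u_w$ in each column $w$. Put
$$\Lambda(\mathbf u)=\prod_w\Lambda(\mathbf u_w),\qquad\ell(\mathbf u)=\sum_w\ell(\mathbf u_w).$$
Load is additive over views, and a family with a single view has $\Lambda=1$.

Call $\mathbf u$ a *context for $j$* if $j\notin I$ and $\ell(\mathbf u)\le3L$. For a view $v$ placed at index $j$, define
$$F_j(v\mid\mathbf u)=\Lambda(\mathbf u,v)/\Lambda(\mathbf u).$$
If $\mathbf u=(u_1,\dots,u_{j-1})$, call $v$ *typical for $\mathbf u$* when
$$1/\Gamma\le F_j(v\mid u_1,\dots,u_i)\le\Gamma\qquad\text{for all }0\le i<j.$$

We use two kinds of functions of $v$, both with values in $[0,\Gamma^3]$.

- Every context $\mathbf u$ for $j$ has the *upper test* $F_j(v\mid\mathbf u)\,\mathbf 1[F_j(v\mid\mathbf u)\le\Gamma^3]$.
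- Every context $\mathbf u=(u_1,\dots,u_{j-1})$ has the *lower test* $F_j(v\mid\mathbf u)\,\mathbf 1[v\text{ is typical for }\mathbf u]$.

A *one-row strategy* adaptively probes a single row with i.i.d. entries from $\pi$, stops, and returns the view that it has seen.

**Lemma 6** *Under any one-row strategy, every upper test has expectation at most 1, and every lower test has expectation at least $1-\tau$.*

*Proof*: Fix a context and write $F(v)=F_j(v\mid\mathbf u)$. This is a product of one ratio $r_w(v(w))$ for each probed column, and $\mathbb E_\pi r_w=1$. Hence $F(v)$ is the conditional expectation of the value of $F$ on the entire row. In particular, $\mathbb EF=1$, which proves the first claim.

For $s\in\{2,\pm400\}$, Jensen's inequality, (1) and flatness give
$$\mathbb EF^s\le\prod_w\mathbb E_\pi r_w^s\le\exp(C_K\kappa\,\ell(\mathbf u))\le\sqrt N.$$
For a lower test, the same bound applies to each $F_{(i)}=F_j(v\mid u_1,\dots,u_i)$. By the Cauchy–Schwarz inequality and (2),
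$$\mathbb E\big[F\,\mathbf 1[v\text{ is not typical}]\big]\le\Gamma^{-200}\sum_{i=0}^{j-1}\mathbb E\big[F\,(F_{(i)}^{200}+F_{(i)}^{-200})\big]\le2kN^{-3/2}\le\tau.\qquad\square$$

### C.2 All Rows

Let $P_0$ be the law of the algorithm's transcript when all entries are i.i.d. from $\pi$. The *capped view* $v_b$ records the probes of row $b$ and stops growing as soon as its load exceeds $L$. By (2), $\ell(v_b)\le2L$. If $\ell(v_b)\le L$, then $v_b$ contains every probe of row $b$.

Call a transcript *good* if it satisfies the following conditions.

- **(G1)** For each $j$, every upper test for $j$ has average at most $1+\tau$ over the views $v_b$, $b\in B_j$.
- **(G2)** For each $j$, every lower test for $j$ has average at least $1-2\tau$ over these views.
- **(G3)** $\sum_b\ell(v_b)\le200Q$.

**Lemma 7** *Under $P_0$, the transcript is good with probability at least $0.98$.*

*Proof*: A probe adds at most 2 to the total load in expectation. So (G3) fails with probability at most $0.01$.

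Fix $j$ and a function $g$ from views to $[0,\Gamma^3]$. Let $h(v)$ be the largest expected final value of $g$ over one-row strategies that start from the view $v$. Then $g\le h\le\Gamma^3$, and probing one more entry cannot increase $h$ in expectation.

Consequently, $\sum_{b\in B_j}h(v_b)$, evaluated on the current capped views, is a supermartingale under $P_0$. This holds however the algorithm interleaves the rows. It starts at $Nh(\emptyset)$ and has at most $Q$ steps, each of size at most $\Gamma^3$. By (F3) and (2),
$$P_0\Big[\frac1N\sum_{b\in B_j}g(v_b)>h(\emptyset)+\tau\Big]\le\exp\Big(-\frac{N^{0.94}}{k^2L}\Big)\le\exp\Big(-\frac{LN^{0.14}}{\ln^2N}\Big).$$

Apply this to every upper test, and to $\Gamma^3$ minus every lower test. Lemma 6 bounds $h(\emptyset)$ in both cases. A context has at most $3L$ entries, each described by a group, a column and a bit. The number of tests is therefore at most
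$$2k(2kQ+1)^{3L}=\exp(O(L\ln N)).$$
For large $N_0$, a union bound shows that (G1) or (G2) fails with probability at most $0.01$. $\square$

Conditions (G1) and (G2) hold for all contexts at once. We may thus apply them to contexts taken from the transcript itself.

### C.3 Proof of Lemma 5

Fix a good transcript $H$ with output $V$. For a sequence $\sigma=(s_1,\dots,s_j)$ with $s_i\in B_i$, put $\mathbf v_\sigma=(v_{s_1},\dots,v_{s_j})$. Give it the *weight*
$$\omega(\sigma)=N^{-j}\Lambda(\mathbf v_\sigma).$$
Call $\sigma$ *overloaded* if $\ell(\mathbf v_\sigma)>L$.

Build a tree rooted at the empty sequence. Overloaded nodes and nodes of depth $k$ have no children. Any other node $\sigma$, of depth $j-1$, has a child $(\sigma,b)$ for each $b\in B_j\setminus V$ such that $v_b$ is typical for $\mathbf v_\sigma$. For such a node, (G1) and (G2) give
$$(1-3\tau)\,\omega(\sigma)\le\sum_{\text{children }\sigma'}\omega(\sigma')\le(1+\tau)\,\omega(\sigma).\tag3$$
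Here excluding $V$ lowers the average of the lower test by at most $k\Gamma/N\le\tau$.

**Step 1: no row carries much weight.** We claim that for every $b\in B_j$,
$$\sum_{\text{nodes }\sigma\text{ ending in }b}\omega(\sigma)\le\frac{(1+\tau)^{j-1}}N.\tag4$$
Consider a node $\sigma=(s_1,\dots,s_{j-1},b)$, and write $u_i=v_{s_i}$. Factor the likelihood ratio with $v_b$ first. Since $\Lambda(v_b)=1$,
$$\Lambda(\mathbf v_\sigma)=\prod_{i<j}F_i(u_i\mid u_{<i},v_b).$$
Both $u_i$ and $v_b$ are typical for the views that precede them in $\sigma$. Hence
$$F_i(u_i\mid u_{<i},v_b)=F_i(u_i\mid u_{<i})\,\frac{F_j(v_b\mid u_{\le i})}{F_j(v_b\mid u_{<i})}\le\Gamma^3.$$
The family $(u_{<i},v_b)$ has load at most $L+2L$, so it is a context for $i$. Each factor thus equals the value of an upper test. Summing over $s_{j-1},s_{j-2},\dots,s_1$ in that order, and applying (G1) each time, proves (4).

**Step 2: overloaded nodes carry little weight.** Let $o$ be their total weight. They are leaves. By (3), those at or below a node $\sigma$ of depth $j$ weigh at most $(1+\tau)^{k-j}\omega(\sigma)$ in total.

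Expand the load of each overloaded node as a sum over its rows, and group the terms by the ancestor that ends in that row. Using (4) and (G3),
$$\begin{aligned}Lo&\le\sum_{\sigma\text{ overloaded}}\omega(\sigma)\,\ell(\mathbf v_\sigma)\\&\le\sum_{j=1}^k\sum_{b\in B_j}\ell(v_b)\,(1+\tau)^{k-j}\,\frac{(1+\tau)^{j-1}}N\ \le\ e^{0.01}\,\frac{200Q}N\ \le\ 0.011L.\end{aligned}$$

**Step 3: change of measure.** By (3) and induction on depth, the nodes of depth $k$ that are not overloaded weigh at least
$$(1-3\tau)^k-o\ge0.95.$$
Each such node $\sigma$ avoids $V$, and its capped views contain all probes of its rows. The algorithm is deterministic, so in the planted graph
$$\Pr[S=\sigma\text{ and the transcript is }H]=P_0(H)\,\omega(\sigma).$$
Summing over these nodes and over good transcripts gives $\Pr[V\cap S=\emptyset]\ge0.95\cdot0.98>0.9$. $\square$

## D Analysis of the Lower Bounds

**Expected Cost.** Suppose that a random graph has, with probability at least $0.99$, a property $\mathcal P$ that implies the promise. Consider an algorithm of cost at most $Q/10$. By Markov's inequality, with probability at least $0.99(2/3-1/10)>1/2$, the graph has $\mathcal P$ and the algorithm answers correctly within $Q$ probes.

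To prove a lower bound of $Q/10$, it therefore suffices to show the following: for every algorithm limited to $Q$ probes, the probability that $\mathcal P$ holds and the answer is correct is at most $0.1$.

### D.1 Hard Instances

Take an integer $1\le x<k$ and put $p=x/k$. Let $U_x$ be the uniform law on vectors in $\{0,1\}^k$ with exactly $x$ ones. For
$$0<\beta\le\tfrac12,\qquad-\frac1{6\sqrt x}\le\lambda\le1-\beta,\qquad\lambda\ne0,\tag5$$
define $\mu=(1-\lambda)\pi^k+\lambda U_x$.

**Lemma 8** *The measure $\mu$ is a $(K,\kappa)$-flat probability distribution, with $K=18x/\beta^2$ and $\kappa=K\lambda^2p^2$.*

*Proof*: The law $U_x$ is $\pi^k$ conditioned on an event of probability $P=\Pr[\mathrm{Bin}(k,p)=x]$. If $z$ assigns $a$ coordinates, $i$ of them ones, then
$$\Lambda(z)=1+\lambda(q(a,i)-1),\qquad q(a,i)=\Pr[\mathrm{Bin}(k-a,p)=x-i]/P.$$
By (F4), $0\le q\le3\sqrt x$. With (5), this gives $\beta\le\Lambda\le3\sqrt x$. So $\mu$ is a probability distribution with full support, and $1/K\le r\le K$.

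For $a<k$, let $Z\sim\mathrm{Bin}(k-a-1,p)$. Then
$$q(a+1,i+1)-q(a,i)=\frac{1-p}P\,D,\qquad D=\Pr[Z=x-i-1]-\Pr[Z=x-i].$$
We always have $|D|\le1$. If $a=i=0$, then $D=0$ because $p=x/k$. Deleting $a$ trials changes a binomial law by at most $ap$ in total variation, so $|D|\le2ap$ whenever $i=0$. In all cases,
$$D^2\le2ap+i\le2p\,\ell(z).$$
Finally, since $\mathbb E_\pi r=1$,
$$\mathbb E_\pi(r-1)^2=\frac p{1-p}(r(1)-1)^2\le\frac{9x\lambda^2p}{\beta^2}D^2\le K\lambda^2p^2\ell(z).\qquad\square$$

**Lemma 9** *For every $x$ and $\beta$ there are $c,C>0$ with the following property. Assume $k>x$, (5), $n\ge C$, $k/|\lambda|\le2n^{1/10}$, $0<\zeta\le1$ and $m\ge Ck\zeta^{-2}\ln n$. For any profile, put*
$$h=\psi(x)+\lambda(\phi(x)-\psi(x))-\zeta.$$
*If $\theta\le h$ and $\rho h>\psi(x)+\zeta$, then any algorithm with ratio $\rho$ has cost at least $c\,nk\ln n/\lambda^2$.*

*Proof*: Use the planted graph with $N=\lfloor n/k\rfloor\ge n^{9/10}/4$, and add $n-kN$ empty rows. Lemma 8 gives $\kappa\le Kp$. It also gives
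$$k/\kappa\le k^3/(72\lambda^2)\le n^{3/10}/9\le N^{2/5}.$$
So Lemma 5 applies, with a budget of order $N\ln N/\kappa=\Omega(nk\ln n/\lambda^2)$.

Condition on $S$. Its expected score is $h+\zeta$. Every $k$-set disjoint from $S$ has expected score at most $\psi(x)$. We have $0\le\phi(t)\le t$. If $t$ counts the ones of a vector drawn from $\pi^k$ or $\mu$, then $\mathbb Ee^t\le3\sqrt x\,e^{2x}$. By (F2) and a union bound, with probability at least $0.99$,
$$f(S)\ge h,\qquad f(V)\le\psi(x)+\zeta\quad\text{for all $k$-sets $V$ disjoint from }S.$$
Take this as the property $\mathcal P$. It implies the promise, and it forces every correct answer to meet $S$. By Lemma 5, an algorithm within the budget meets $S$ with probability at most $0.1$. $\square$

### D.2 Proof of Theorem 4

Let $x$ attain the minimum defining $\alpha$. Since $\psi(k)=\phi(k)$ and $\alpha<1$, we have $x<k$. Concavity and monotonicity give $\phi(t)\ge\phi(x)\min\{t,x\}/x$. For $Z\sim\mathrm{Bin}(k,x/k)$, it follows that
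$$1-\gamma\ge\alpha\ge1-\frac{\mathbb E(x-Z)^+}x\ge1-\frac1{2\sqrt x}.$$
Thus $x\le1/(4\gamma^2)$.

Apply Lemma 9 with $\beta=\zeta=\gamma/4$ and $\lambda=1-\beta$. Its constants can be chosen to depend only on $\gamma$. Since $\phi(x)\ge1$, we have $h\ge(1-\gamma/2)\phi(x)\ge1/2$. Moreover,
$$(\alpha+\gamma)h\ge(\alpha+\gamma/2)\phi(x)>\psi(x)+\zeta.\qquad\square$$

### D.3 Proof of Theorem 5

Theorem 3 gives both upper bounds.

**Coverage.** Apply Lemma 9 with $x=1$, $\beta=1/2$, $\lambda=16\epsilon$ and $\zeta=\epsilon$. Since $1-1/e\le\psi(1)\le3/4$, we have $\psi(1)+3\epsilon\le h\le1$. Hence $h\ge1/2$ and
$$(1-\epsilon)h\ge\psi(1)+2\epsilon>\psi(1)+\zeta.$$
This proves the lower bound, even under the weaker condition $k/\epsilon\le2n^{1/10}$.

**Majority.** Write $k=2k'-1$. Take a coverage instance with parameter $k'$ and $n-k'+1$ rows, and add $k'-1$ all-one rows.

Given a $k$-set, exchange original rows for any missing added rows. This takes no probes and cannot lower the majority score. The score then equals the coverage of the $k'$ original rows that remain. The two instances therefore have the same optimum, and a majority algorithm yields a coverage algorithm with the same ratio and no greater cost. Since $k'\ge k/2$ and $n-k'+1\ge n/2$, the coverage bound completes the proof. $\square$

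### D.4 Proof of Theorem 6

Theorem 3 gives the upper bound.

For the lower bound, we first show that $g=\phi(x)-\psi(x)$ is nonzero for some $1\le x<k$. Suppose not, and consider $\phi(t)-t\phi(k)/k$. It vanishes at $0$ and $k$. At each other point, it is an average of all its values with positive weights. By the maximum principle it vanishes everywhere, contradicting nonlinearity.

Apply Lemma 9 with this $x$ and
$$\beta=\tfrac12,\qquad\lambda=4\phi(k)\epsilon/g,\qquad\zeta=\epsilon,\qquad\theta=\min\{1,\psi(x)\}>0.$$
Condition (5) holds when $\epsilon_0$ is small, and $|\lambda|\ge\epsilon$. Since $\phi(k)\ge1$ and $h+\zeta$ is an expected score,
$$\psi(x)+3\phi(k)\epsilon\le h\le\phi(k).$$
Hence $h\ge\theta$ and $(1-\epsilon)h>\psi(x)+\zeta$. $\square$

### D.5 Proof of Theorem 2

Choose a uniformly random $k$-set $S$. Give its rows independent entries with mean $1/k$, and leave all other rows empty. By Chernoff bounds, with probability at least $0.99$, the set $S$ covers half the columns and every degree is at most $2m/k$. Take this as $\mathcal P$. It implies $\mathrm{opt}\ge1/2$ and $f(V)\le2|V\cap S|/k$. A correct answer must then have $|V\cap S|\ge\rho k/4$.

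Consider an algorithm with at most $Q=\rho nk/200$ probes, none repeated. Call a row *exposed* once a one has been seen in it. Fix a history with $k-r$ exposed rows, where $r\ge1$. Give an unexposed row that has been probed $T_b$ times the weight
$$\omega_b=(1-1/k)^{T_b}\in[1-T_b/k,\,1].$$
The rest of $S$ is an $r$-set of unexposed rows, with probability proportional to the product of their weights.

Let $e_r$ be the elementary symmetric polynomial of degree $r$ in these weights. Then
$$re_r\ge e_{r-1}\Big(\sum_b\omega_b-r\Big)\ge e_{r-1}(n-k-Q/k)\ge e_{r-1}\,n/2.$$
So an unexposed row lies in $S$ with conditional probability at most $e_{r-1}/e_r\le2k/n$. Each probe therefore exposes a new row with probability at most $2/n$. Counting the exposed and unexposed members of $V$ separately,
$$\mathbb E|V\cap S|\le2Q/n+2k^2/n.$$
By Markov's inequality, $|V\cap S|\ge\rho k/4$ has probability at most $0.04+8k/(\rho n)$. This is at most $0.1$ for large $n$. $\square$
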